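# The Sample Complexity of Filter-Free Safe Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A policy trained under a safety filter can be safe on all its training states and still fail in closed loop, because its own actions select the states it meets. We determine how many filtered training episodes are needed before the filter can be removed. Suppose the safe action sets are convex subsets of $\mathbb R^m$ and one of $M$ candidate policies is safe with margin $\gamma\ge0$. The goal is a probability at most $\varepsilon$ of any unsafe action in $H$ steps, with on-policy loss within $\alpha$ of that of the safe candidate. For large $M$, the minimax number of episodes is

$$\Theta\!\left(\Big(\frac{\min\{m/\alpha,\;H,\;1/\gamma\}}{\varepsilon}+\frac1{\alpha^2}\Big)\log M\right).$$

The upper bound allows arbitrary unknown dynamics and an unsafe expert, and it deploys a time-invariant policy. The lower bound holds for deterministic dynamics and for controllers with memory. Convexity is what removes the horizon: for nonconvex safe sets, the minimum becomes $H$. We also show that deploying one network from the candidate class can require exponentially many episodes. Averaging randomly perturbed solutions of the constrained training problem requires a number linear in the parameter count, provided that problem is solved globally.

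## I. Introduction

A safety filter [2] replaces an unsafe action by a nearby safe one, so a policy can be trained on a constrained system without violations. Keeping the filter at deployment requires a model and an online optimization, and recent methods try to train policies that no longer need it [1], [3]. Cao and Borrelli [1] alternate imitation steps with steps toward the filtered actions, and they prove asymptotic feasibility on a fixed set of training states. In their racing experiments, the conditions of that analysis fail, cloning a filtered expert does not give a safe policy, and the improvement is traced to the states collected during training. This leaves a basic question: *how much on-policy data makes a policy safe in closed loop without its filter, at no loss in imitation quality?*

One group of guarantees relies on *uniform accuracy*. A robust expert is approximated closely enough to inherit its safety, using regularity of the system and dense sampling or a final validation [4]–[6]. A second group is *distribution free*. The scenario approach [7] assumes that the law of the constraints does not depend on the decision. Horizon-free bounds for behavior cloning [8] assume that the expert belongs to the policy class. Neither covers a policy that takes safe actions different from the expert's and thereby reaches new states.

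DAgger [9] handles this shift through online learning. In that literature, mistake bounds for set-valued labels depend on Helly numbers [10], regret can be traded against the cumulative size of constraint violations [11], and one-sided feedback produces trade-offs between two error types [12]. Our proofs draw on these ideas, on exponential weights [13], and on centerpoints [14]. To our knowledge, matching bounds for closed-loop safety were not known, with or without a performance requirement.

The contributions are:

- A training scheme that achieves closed-loop safety and performance with no assumption on the dynamics or on how often the filter intervenes (Theorem 1).
- A lower bound that matches it up to a universal constant in all six parameters (Theorem 2), and the corresponding rates for safety alone and for nonconvex filters (Corollary 1).
- An exponential lower bound for deploying a single network (Example 1), and a horizon-free guarantee for averaged solutions of the constrained training problem of [1] (Theorem 3).

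## II. Problem Formulation

Consider the system
$$x_{\tau+1}=f(x_\tau,u_\tau,\omega_\tau),\qquad \tau=0,\dots,H-1,$$
with a random initial state and i.i.d. disturbances. The map $f$ and these laws are unknown, and we assume only measurability. The input set $\mathcal U\subset\mathbb R^m$ is compact and convex, scaled to diameter at most one.

Initial states lie in a set $\mathcal K$ of states that satisfy the constraints. Each $x\in\mathcal K$ has a nonempty closed convex set $\mathcal C(x)\subseteq\mathcal U$ of inputs that keep the next state in $\mathcal K$. The filter projects onto $\mathcal C(x)$. An action is *$\gamma$-safe at $x$* if the closed Euclidean ball of radius $\gamma$ around it lies in $\mathcal C(x)$. These actions form a closed convex set. A policy is $\gamma$-safe if its action is $\gamma$-safe at every $x\in\mathcal K$.

Performance is measured by a loss $\ell(x,\cdot):\mathcal U\to[0,1]$ that is convex and 1-Lipschitz. The main case is the imitation loss $\frac12\|u-\bar u(x)\|^2$, where the expert $\bar u(x)\in\mathcal U$ need not be safe or representable.

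**Assumption 1.** The learner knows a class $\Pi$ of at most $M$ policies $\mathcal K\to\mathcal U$, at least one of which is $\gamma$-safe.

For networks whose weights occupy $b$ bits, $M=2^b$.

A *controller* $\sigma$ chooses $u_\tau\in\mathcal U$ from the states seen so far, possibly at random. It has no access to $\mathcal C$ or $\ell$. Let $\bar\tau$ be the first time at which $u_\tau\notin\mathcal C(x_\tau)$, or $H-1$ if there is none. Define the risk and the excess loss
$$R(\sigma)=\Pr\{\exists\,\tau<H:\ u_\tau\notin\mathcal C(x_\tau)\},$$
$$\Delta(\sigma,\pi)=\mathbb E\,\frac1H\sum_{\tau\le\bar\tau}\big[\ell(x_\tau,u_\tau)-\ell(x_\tau,\pi(x_\tau))\big].$$
Both refer to the trajectory of $\sigma$, as in [9]. Neither depends on whether the filter is on, and $R(\sigma)$ bounds the probability that the unfiltered loop violates a constraint.

A *learner* runs $T$ episodes with the filter on, choosing its actions in any way. At any time it may query $\mathcal C(x)$ and $\ell(x,\cdot)$ at finitely many states of its choice. It then returns a controller $\hat\sigma$. It succeeds if
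$$\mathbb E\,R(\hat\sigma)\le\varepsilon,\qquad \mathbb E\,\Delta(\hat\sigma,\pi^\star)\le\alpha\quad\text{for every $\gamma$-safe }\pi^\star\in\Pi. \tag{1}$$

Let $T^\star$ be the least $T$ such that every class admits a learner that succeeds on all instances satisfying Assumption 1. Throughout, $\varepsilon,\alpha\in(0,1]$, $1/0=\infty$, and
$$\Gamma=\min\{m/\alpha,\;H,\;1/\gamma\}\ge1 .$$

If actions did not affect states, constrained empirical loss minimization would need $O((1/\varepsilon+1/\alpha^2)\ln M)$ episodes for large $M$, by a union bound. We will show that feedback multiplies the safety term by $\Gamma$.

## III. Consensus Training

We keep a probability vector $w$ on $\Pi$ and combine the candidates' actions. The combination should perform about as well as the average candidate, and it should fail only where a sizable share of the candidates fail.

### A. Combining Actions

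**Proposition 1 (A centerpoint near the mean).** Let $z_1,\dots,z_M\in\mathcal U$ have weights $w$ and weighted mean $\bar z$. Some point within distance $\alpha/2$ of $\bar z$ lies in $\operatorname{conv}\{z_i:i\in A\}$ for every $A$ with $w(A)>1-\frac{\alpha}{2(m+1)}$.

*Proof.* Consider these convex hulls together with the ball of radius $\alpha/2$ around $\bar z$. Any $m+1$ of the index sets have an intersection of weight greater than $1-\alpha/2$. The weighted mean over that intersection lies in each corresponding hull. It also lies in the ball, since $\mathcal U$ has diameter at most one. Helly's theorem gives a common point. ∎

Define the *consensus policy* $\sigma_w$ according to the term that attains $\Gamma$.

- **(a)** If $\Gamma=m/\alpha$, apply Proposition 1 to the actions $\pi(x)$ and play the common point nearest their mean.
- **(b)** If $\Gamma=1/\gamma$, play the mean $\sum_\pi w(\pi)\pi(x)$.
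- **(c)** If $\Gamma=H$, draw $\pi\sim w$ afresh at each step and play $\pi(x)$.

All three rules are time invariant and do not use the filter. For scalar inputs, (a) clips the mean between two quantiles.

For one episode, let
$$J(\pi)=\frac1H\sum_{\tau\le\bar\tau}\ell(x_\tau,\pi(x_\tau)).$$
Let $\beta$ be the weight of the candidates that fail to be $\gamma$-safe at some $x_\tau$ with $\tau\le\bar\tau$.

**Proposition 2 (Failures are informative).** In an episode of $\sigma_w$, for any $\pi^\star\in\Pi$,
$$R(\sigma_w)\le4\Gamma\,\mathbb E\beta,\qquad \Delta(\sigma_w,\pi^\star)\le\mathbb E\Big[\sum_\pi w(\pi)J(\pi)-J(\pi^\star)\Big]+\frac\alpha2 .$$

*Proof.* Under (a), suppose $\sigma_w(x)\notin\mathcal C(x)$. The hull of the safe candidate actions lies in $\mathcal C(x)$, so the remaining candidates have weight at least $\alpha/(2m+2)\ge1/(4\Gamma)$.

Under (b), suppose the candidates that are not $\gamma$-safe at $x$ have weight at most $\gamma$. The mean of the others is $\gamma$-safe and lies within $\gamma$ of $\sigma_w(x)$, so $\sigma_w(x)\in\mathcal C(x)$. A violation therefore implies $\beta>\gamma$.

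Under (c), the conditional probability of a violation at any step $\tau\le\bar\tau$ equals the weight of the candidates unsafe at $x_\tau$. These weights sum to at most $H\beta$.

The second inequality follows from convexity and Lipschitz continuity of $\ell$ under (a) and (b). Under (c), it follows by conditioning on the history before each draw. ∎

### B. Step-Size Feedback

Algorithm 1 keeps performance and safety updates separate, as in [1], but applies them to $w$. The two updates interact: unsafe candidates can have low loss, so performance updates keep moving weight onto candidates that later cause violations. We control this effect by lowering the step size after each intervention and raising it otherwise. The step sizes also weight the final choice of policy.

For $\delta\in(0,1)$, set
$$\Lambda=2+\ln\frac M\delta,\qquad \lambda=2\ln\frac{12}{\varepsilon\delta},\qquad \rho=\frac{\varepsilon}{12\lambda},\qquad \bar\eta=\frac\alpha4 .$$
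Since $\lambda\le e^{\lambda/2}$, we have $1/\rho\le\delta e^{\lambda}$.

**Algorithm 1: Consensus Training.** Start with $w_1$ uniform and $\eta_1=\rho\bar\eta$. For $t=1,\dots,T$:

1. **Rollout.** Run $\sigma_t=\sigma_{w_t}$ with the filter on. Set $v_t=1$ if the filter intervenes and $v_t=0$ otherwise. Record $J_t$ and $\beta_t$.
2. **Performance step.** Multiply each weight by $e^{-\eta_tJ_t(\pi)}$.
3. **Safety step.** Delete the candidates counted in $\beta_t$ and normalize to obtain $w_{t+1}$.
4. **Feedback.** If $v_t=1$, set $\eta_{t+1}=(1-1/\lambda)\eta_t$. Otherwise set $\eta_{t+1}=\min\{\bar\eta,(1+\rho)\eta_t\}$.

Return $\sigma_t$ with probability $\eta_t/S$, where $S=\sum_{t\le T}\eta_t$.

**Theorem 1 (Closed-loop guarantee).** Let $\pi^\star\in\Pi$ be $\gamma$-safe, and let
$$T\ge\frac{2500\,\Gamma\Lambda+24\lambda^2}{\varepsilon}+\frac{16\Lambda}{\alpha^2}.$$
With probability at least $1-4\delta$,
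$$\sum_t\frac{\eta_t}{S}R(\sigma_t)\le\varepsilon,\qquad \sum_t\frac{\eta_t}{S}\Delta(\sigma_t,\pi^\star)\le\alpha .$$

*Proof.* Write $R_t=R(\sigma_t)$, $\Delta_t=\Delta(\sigma_t,\pi^\star)$, $V=\sum v_t$ and $B=\sum\beta_t$. Let $\mathbb E_t$ condition on the episodes before $t$. For adapted $Y_t\in[0,1]$, each of the inequalities
$$\sum\mathbb E_tY_t\le2\sum Y_t+2z,\qquad \sum Y_t\le2\sum\mathbb E_tY_t+z \tag{2}$$
fails with probability at most $e^{-z}$. This follows from Markov's inequality, using $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$ and $\mathbb E_te^{Y_t}\le e^{2\mathbb E_tY_t}$.

*Potential.* Let $\bar J_t=\sum_\pi w_t(\pi)J_t(\pi)$ and $D_t=\bar J_t-J_t(\pi^\star)\in[-1,1]$. By Hoeffding's lemma, the total weight after step 2 is at most $\exp(-\eta_t\bar J_t+\eta_t^2/8)$. Step 3 removes a fraction at least $e^{-\eta_t}\beta_t\ge\beta_t/2$ of it. Since $\pi^\star$ is never deleted and $w_{T+1}(\pi^\star)\le1$,
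$$\sum\eta_tD_t+\frac B2\le\ln M+\frac18\sum\eta_t^2. \tag{3}$$
Hoeffding's lemma also gives, except with probability $\delta$,
$$\sum\eta_t(\mathbb E_tD_t-D_t)\le\frac12\sum\eta_t^2+\ln\frac1\delta .$$
Combining these bounds with Proposition 2 and $\eta_t\le\alpha/4$ yields
$$\sum\eta_t\Delta_t\le\frac34\alpha S+\Lambda-\frac B2. \tag{4}$$

*Performance.* We show that $\sum\eta_t\Delta_t\le\alpha S$ and $S\ge1$. If $B\ge2\Lambda$, the first claim follows from (4). The second follows because (3) gives $B/2\le\ln M+2S$.

Suppose instead that $B<2\Lambda$. By (2) and Proposition 2, except with probability $2\delta$,
$$V\le2\sum R_t+\Lambda\le8\Gamma(2B+2\Lambda)+\Lambda\le49\,\Gamma\Lambda .$$
An intervention lowers $\ln\eta_t$ by at most $2/\lambda$. Any other episode either ends with $\eta_{t+1}=\bar\eta$ or raises $\ln\eta_t$ by at least $\rho/2$. Since $\ln(\bar\eta/\eta_1)\le\lambda$, the number of intervention-free episodes that end below $\bar\eta$ is at most
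$$\frac2\rho\Big(\lambda+\frac{2V}\lambda\Big)=\frac{24\lambda^2+48V}{\varepsilon}.$$
Hence $\eta_t=\bar\eta$ in at least $T-1-(24\lambda^2+49V)/\varepsilon\ge16\Lambda/\alpha^2$ episodes. Thus $S\ge4\Lambda/\alpha\ge1$, and (4) again gives the first claim.

*Safety.* Step 4 satisfies $\eta_{t+1}-\eta_t\le\rho\eta_t-\eta_tv_t/\lambda$. Summing, and using $\eta_1\le\rho\le\rho S$, gives
$$\max_t\eta_t\le2\rho S,\qquad \sum\eta_tv_t\le2\lambda\rho S .$$
For each scale $a=2^{-j}\bar\eta\ge\eta_1$ with integer $j\ge0$, apply the first inequality in (2) to $Y_t=(\eta_t/a)\mathbf 1\{\eta_t\le a\}v_t$ with $z=\lambda$. There are at most $1/\rho$ scales, so all these inequalities hold except with probability $e^{-\lambda}/\rho\le\delta$. The scale with $\max_t\eta_t\le a<2\max_t\eta_t$ gives
$$\sum\eta_tR_t\le2\sum\eta_tv_t+2\lambda a\le12\lambda\rho S=\varepsilon S. \qquad ∎$$

## IV. A Matching Lower Bound

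In this section $\varepsilon\le1/32$, $\alpha\le1/256$ and $\gamma\le1/8$. The instances we construct take $\mathcal U$ to be the ball of radius $1/2$ around the origin.

### A. Hiding Part of the State

A *masked instance* has finitely many states and deterministic dynamics. Each state has a visible part that includes the time. Candidates, learners and controllers see only this part, and the learner obtains $\mathcal C$ and $\ell$ only at states it visits. The following device, familiar from lower bounds with rich observations [15], lets us work with such instances.

**Proposition 3 (Unmasking).** Fix $T$, a class $\Pi$ and a random masked instance with a $\gamma$-safe candidate $\pi^\star$. Suppose that, on average over the instance, every learner has $\mathbb ER\ge\frac32\varepsilon$ or $\mathbb E\Delta\ge2\alpha$. Then $T^\star>T$.

*Proof.* Take $W$ copies of the instance and start each episode in a uniformly chosen copy. Give each state of each copy an independent uniform tag in $[0,1]$. Represent a state by the pair consisting of its visible part and its tag. Almost surely the tags are distinct, so this is a fully observed deterministic system. Unused pairs are absorbing, with $\mathcal C=\mathcal U$ and loss $\frac12\|u\|^2$.

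Except with probability $(T+1)^2/W$, the training episodes and the test episode use different copies. The observed tags are then independent noise, and a query at an unvisited pair almost surely finds an unused one. A masked learner can simulate both effects. For large $W$, every learner therefore violates (1) on average, and hence on some instance. ∎

Sending every unsafe action to a forbidden state makes $\mathcal K$ the maximal control invariant set in these instances. The filter is then the least restrictive one.

### B. A Voting Game

The following instance forces a well-performing controller to side with small groups of candidates. Each failure then rules out only one group.

Fix integers $q\ge64$ and $1\le k\le\min\{m,q\}$, and suppose $M\ge q^4$. In $\mathbb R^k\subseteq\mathbb R^m$, let $\mathbf 1$ be the all-ones vector and set
$$a=\frac{\mathbf 1}{\sqrt k},\qquad a_j=e_j-\frac{\mathbf 1}k+\frac ak,\qquad y_j=\frac14\Big(e_j-\frac{\mathbf 1}k+a\Big),\qquad j\le k .$$
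Direct calculation gives
$$\sum_ja_j=a,\qquad \|a_j\|\le1,\qquad \|y_j\|^2\le\tfrac18,\qquad \langle a_j,y_i\rangle=\tfrac14\mathbf 1\{i=j\}.$$
Put $y_j=0$ for $k<j\le q$. An action $u$ *casts a vote* if $\max_j\langle a_j,u\rangle>\gamma$. The vote goes to the smallest maximizing $j$.

A secret index $i^\star$ is uniform on $[M]=\{1,\dots,M\}$. Each initial state contains three independent random objects:

- a visible uniformly random function $h:[M]\to[q]$;
- a hidden uniform index $r\in[2k]$;
- a hidden coin, which shows heads with probability $\nu=16\varepsilon\le1/2$.

The visible state also records the time and the votes cast. The game is *open* until $2k$ votes have been cast. While it is open, candidate $\pi_i$ plays $y_{h(i)}$ and the expert plays $a/2$. Afterwards all candidates and the expert play $0$. The loss is the squared imitation loss.

Let $j^\dagger$ be the $r$-th vote, if it is cast. A *ban* occurs if that vote is cast, the coin shows heads and $h(i^\star)\ne j^\dagger$. In the open states that follow a ban,
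$$\mathcal C(x)=\{u\in\mathcal U:\langle a_{j^\dagger},u\rangle\le\gamma\}.$$
Everywhere else $\mathcal C(x)=\mathcal U$. The candidate $\pi^\star=\pi_{i^\star}$ is $\gamma$-safe.

Say that an episode *hits* $i$ if $h(i)=j^\dagger$. Put $N_0=\ln(M/q^2)/(2\nu)$, and let $\mathcal L_t$ be the event that at most $N_0$ of the first $t$ episodes hit $i^\star$.

**Proposition 4 (The secret stays hidden).** Let $h$ be drawn afresh after $t$ episodes. Let an index $j$ and an event $F$ be determined by the training history, $h$ and independent randomness. Then
$$\Pr\{\mathcal L_t,\ h(i^\star)=j\}\le\frac2q, \tag{5}$$
$$\Pr\{\mathcal L_t,\ F,\ h(i^\star)\le k\}\ge\frac kq\Big(\Pr\{\mathcal L_t,F\}-\frac18\Big). \tag{6}$$
Moreover, $\Pr(\mathcal L_T)\ge7/8$ whenever $T\le q\ln M/(1024\,\varepsilon)$.

*Proof.* The history is a function of the learner's randomness and, for each episode, of $h$, $r$ and the indicator of a ban. Include all of these in the history. Within an episode, $j^\dagger$ is determined before any new information about $i^\star$ appears.

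Let $Q$ be the law of the history when the condition $h(i^\star)\ne j^\dagger$ is dropped from the definition of a ban. Given $i^\star=i$, the likelihood ratio with respect to $Q$ has one factor per episode. The factor is $1$ if the episode does not hit $i$, and it is either $0$ or $1/(1-\nu)\le e^{2\nu}$ otherwise.

Let $\mu_i$ be this ratio divided by $M$ if $i$ has at most $N_0$ hits, and zero otherwise. Then $\mu_i\,dQ$ is the law of the history restricted to $\{i^\star=i\}\cap\mathcal L_t$. With $|\mu|=\sum_i\mu_i$,
$$\mu_i\le q^{-2},\qquad \sum_i\mu_i^2\le|\mu|/q^2,\qquad \mathbb E_Q|\mu|\le1 .$$

Over the draw of $h$, the $q$ masses $\mu(h^{-1}(j))$ have mean $|\mu|/q$, and their variances sum to at most $\sum_i\mu_i^2$. Their maximum therefore has expectation at most $(|\mu|+\sqrt{|\mu|})/q$. Averaging over $Q$ proves (5).

Similarly, $\mu(h^{-1}([k]))$ has mean $k|\mu|/q$ and variance at most $k|\mu|/q^3$. Its mean absolute deviation, averaged over $Q$, is at most $\sqrt{k/q^3}\le k/(8q)$. This proves (6).

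If $\mathcal L_T$ fails, more than $N_0$ episodes $t$ hit $i^\star$ while $\mathcal L_{t-1}$ holds. By (5) and Markov's inequality, this has probability at most $2T/(qN_0)$. Since $N_0\ge\ln M/(64\varepsilon)$, the last claim follows. ∎

**Proposition 5 (Safety or performance fails).** Suppose $H\ge256q$, $\gamma\le1/(256q)$ and $T\le q\ln M/(1024\,\varepsilon)$. Every learner has $\mathbb ER\ge\frac32\varepsilon$ or $\mathbb E\Delta\ge k/(128q)$.

*Proof.* Consider the *free run* of the returned controller on a test episode, in which all safe sets are ignored. It does not depend on $r$ or the coin. It agrees with the actual run up to and including the first unsafe action. Let $F$ be the event that the free run casts $2k$ votes.

Suppose first that $\Pr\{\mathcal L_T,F\}\ge1/4$. Among $2k$ votes with values in $[k]$, at least $k$ are repeated later. If the $r$-th vote is repeated and banned, the actual run contains an unsafe action. By (5),
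$$\mathbb ER\ge\nu\Big(\frac12\cdot\frac14-\frac2q\Big)\ge\frac32\varepsilon .$$

Otherwise $\Pr\{\mathcal L_T,F^c\}\ge5/8$. In an open state, define the gain
$$g(u)=\ell(x,0)-\ell(x,u)=\tfrac12\sum_j\langle a_j,u\rangle-\tfrac12\|u\|^2 .$$
Every action has $g(u)\le1/8$, and an action that casts no vote has $g(u)\le k\gamma/2$. The controller's total gain in open states is thus at most $k/4+Hk\gamma/2$.

The gain of $\pi^\star$ is nonnegative, and it is at least $1/16$ when $h(i^\star)\le k$. In closed states $\pi^\star$ has zero loss. On $F^c$ with the coin showing tails, all $H$ steps are open and safe. Applying (6) to $F^c$ gives
$$\mathbb E\Delta\ge\frac{1-\nu}{16}\cdot\frac kq\Big(\frac58-\frac18\Big)-\frac k{4H}-\frac{k\gamma}2\ge\frac k{128q}. \qquad ∎$$

### C. The Minimax Rate

**Theorem 2 (Cost of removing the filter).** There are universal constants $c,C>0$ with the following property. If $\varepsilon\le1/32$, $\alpha\le1/256$, $0\le\gamma\le1/8$ and $\ln M\ge\ln^2(\Gamma/(\varepsilon\alpha))$, then
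$$c\Big(\frac\Gamma\varepsilon+\frac1{\alpha^2}\Big)\ln M\;\le\;T^\star\;\le\;C\Big(\frac\Gamma\varepsilon+\frac1{\alpha^2}\Big)\ln M .$$
The lower bound holds for deterministic dynamics, and its first term holds for the squared imitation loss.

*Proof.* For the upper bound, apply Theorem 1 with $\varepsilon/2$, $\alpha/2$ and $\delta=\varepsilon\alpha/8$. Then $\Lambda$ and $\lambda^2$ are $O(\ln M)$, and (1) follows because $R,\Delta\le1$.

For the lower bound, we apply Proposition 3 to three instances.

*The term $\Gamma/\varepsilon$ for large $\Gamma$.* Suppose $q=\lfloor\Gamma/256\rfloor\ge64$, and take $k=\min\{m,q\}$. Then $M\ge q^4$ and $k/q\ge256\alpha$. Proposition 5 gives $T^\star>q\ln M/(1024\,\varepsilon)$.

The other two instances are standard. Let $d=\lfloor\log_2M\rfloor$ and draw a secret $s^\star$ uniformly from $\{\pm1\}^d$. Each episode has a constant visible context $j$. For $j\in[d]$, candidate $s\in\{\pm1\}^d$ plays $s_je_1/4$.

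*The term $\Gamma/\varepsilon$ for $\Gamma<2^{14}$.* Give each $j\in[d]$ probability $8\varepsilon/d$, and let its safe set be the ball of radius $1/8$ around $s_j^\star e_1/4$. The remaining probability goes to a context where all candidates play $0$ and $\mathcal C=\mathcal U$. The expert always plays $0$. If $T\le d/(16\varepsilon)$, each $j\in[d]$ is unseen with probability at least $1/2$. In an unseen context, the first action is unsafe with probability at least $1/2$. Hence $\mathbb ER\ge2\varepsilon$.

*The term $1/\alpha^2$.* Let $j$ be uniform on $[d]$ and $\mathcal C=\mathcal U$. The loss is $\frac12-\chi\langle e_1,u\rangle$, where the hidden sign $\chi$ is constant within an episode and has mean $bs_j^\star$, with $b=16\alpha$. Flipping $s_j^\star$ changes the law of the training data by a Kullback–Leibler divergence of at most $3b^2T/d$. If $T\le d/(24b^2)$, Pinsker's inequality bounds the total variation distance by $1/4$. Every test action then satisfies $\mathbb E\,s_j^\star\langle e_1,u_\tau\rangle\le1/8$, so $\mathbb E\Delta\ge b(\frac14-\frac18)=2\alpha$. ∎

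For long horizons and no margin, the safety term is $m\ln M/(\alpha\varepsilon)$. The two tolerances multiply in closed loop, whereas their costs add when the state distribution is fixed.

**Corollary 1 (Safety alone, and nonconvex filters).** For the same ranges of $\varepsilon,\alpha,\gamma$ and all sufficiently large $M$:

1. If the condition on $\Delta$ is dropped from (1), then $T^\star=\Theta(\min\{m,H,1/\gamma\}\,\varepsilon^{-1}\ln M)$.
2. If $\gamma=0$ and the safe sets may be nonconvex, then $T^\star=\Theta((H/\varepsilon+1/\alpha^2)\ln M)$, even for $m=1$.

*Proof.* The first upper bound is Theorem 1 with $\alpha=1$. The second is its proof with rule (c) and $\Gamma$ replaced by $H$, which never uses convexity of $\mathcal C(x)$.

For the lower bounds, take $k=q$ and modify the game so that every safe action in an open state casts a vote.

- For part 1, take $q=\lfloor\min\{m,H/2,1/(16\gamma)\}\rfloor$ and intersect the safe sets of open states with $\{u:\langle a,u\rangle\ge1/8\}$.
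- For part 2, take $q=\lfloor H/2\rfloor$ and distinct points $y_1,\dots,y_q\in[-\frac14,\frac14]$. Playing $y_j$ votes for $j$. The safe set of an open state consists of these points, with $y_{j^\dagger}$ removed after a ban.

In both cases $\pi^\star$ remains $\gamma$-safe, and Proposition 4 is unchanged. Since $H\ge2q$, the event $F^c$ now implies a violation. Both cases in the proof of Proposition 5 therefore give $\mathbb ER\ge\frac32\varepsilon$. The two standard instances cover $q<64$ and the term $1/\alpha^2$. ∎

The analysis in [1] assumes convex safe sets, while its racing experiment uses a nonconvex one. Corollary 1 shows that this distinction decides whether the worst-case number of episodes is bounded independently of the horizon.

## V. Connection with Constrained Network Training

Algorithm 1 stores a weight for every candidate. We now replace these weights by solutions of the problem targeted in [1]: minimize the loss over network parameters, subject to safety on the training states. First we show that deploying one solution is insufficient, however it is computed. Related obstructions are known for equivalence queries [16] and online imitation [17].

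**Example 1 (A single network).** Let $\theta$ range over the unit sphere in $\mathbb R^p$, and let
$$\pi_\theta(x)=\tfrac14\max\{\langle\theta,z\rangle-b,\,0\},\qquad \mathcal U=[-\tfrac12,\tfrac12],$$
where $z$ and $b$ are components of $x$, with $\|z\|\le1$.

The first $2p$ steps present $z=\pm e_i$ and $b=0$, with $\mathcal C=\mathcal U$. The state stores the responses $u_i^\pm$. The last step presents $b=1/2$ and the vector with coordinates $4(u_i^+-u_i^-)$, projected onto the unit ball. Its safe set is $[-\frac1{16},\frac1{16}]$ if $\langle z,\theta^\star\rangle\le1/2$, and $\mathcal U$ otherwise. Thus $\pi_{\theta^\star}$ is $\frac1{16}$-safe.

Under $\pi_\theta$, the last state has $z=\theta$ and the action is $1/8$. The policy therefore fails with certainty unless $\langle\theta,\theta^\star\rangle>1/2$. Take zero loss and a uniformly random $\theta^\star$. Each episode or filter query tests whether $\theta^\star$ lies in one spherical cap, of measure at most $e^{-p/8}$ [18, Lemma 2.2].

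Apply a union bound along the run in which all tests are negative. Any method that returns some $\pi_\theta$ after $N$ episodes and queries has $\mathbb ER\ge1-(N+1)e^{-p/8}$.

Averaging removes this obstruction.

**Assumption 2.** The parameter set $\Theta\subset\mathbb R^p$ is compact, with $\|\theta\|\le D$ on it. The outputs $\pi_\theta(x)\in\mathcal U$ are $G$-Lipschitz in $\theta$. Some $\pi_{\theta^\star}$ with $\theta^\star\in\Theta$ is $\gamma$-safe, where $\gamma>0$.

Let $\Theta_t$ be the set of parameters that are $\gamma$-safe at all states $x_\tau$, $\tau\le\bar\tau$, of the episodes before $t$. This set is compact and generally nonconvex. For $\xi\sim\mathcal N(0,s^2I_p)$, define
$$\theta_t(\xi)\in\operatorname*{arg\,min}_{\theta\in\Theta_t}\ \sum_{t'<t}J_{t'}(\pi_\theta)-\langle\xi,\theta\rangle. \tag{7}$$

Linear perturbations are a standard device in online learning [19], including for nonconvex Lipschitz losses [20], [21]. The stability arguments there use Lipschitz continuity of each new loss, which a hard constraint lacks. The next bound uses monotonicity instead.

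**Proposition 6 (Total movement).** For every sequence of episodes, with expectations over $\xi$ only,
$$\sum_{t\le T}\mathbb E\|\theta_{t+1}-\theta_t\|^2\le5pD^2+\frac{2D\sqrt p\,T}{s}, \tag{8}$$
$$\sum_{t\le T}\big[\mathbb EJ_t(\pi_{\theta_{t+1}})-J_t(\pi_{\theta^\star})\big]\le Ds\sqrt p. \tag{9}$$

*Proof.* Let $g_t(\xi)$ be the negative of the optimal value in (7). It is convex and $D$-Lipschitz, and $\nabla g_t=\theta_t$ almost everywhere. Since $\theta_{t+1}\in\Theta_t$,
$$d_t:=g_t-g_{t+1}\ge J_t(\pi_{\theta_{t+1}})\ge0 .$$
Since $\theta^\star\in\Theta_{T+1}$,
$$\sum_td_t\le D\|\xi\|-\langle\xi,\theta^\star\rangle+\sum_tJ_t(\pi_{\theta^\star})\le2D\|\xi\|+T .$$
Taking expectations in the first of these two inequalities proves (9).

Fix all coordinates of $\xi$ except the $i$-th, and let $\varphi$ be the density of that coordinate. The function $\psi=\partial_ig_t$ is bounded and nondecreasing in $\xi_i$. Integration by parts gives
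$$\int\psi\,(d_t\varphi)'=-\int d_t\varphi\;\mathrm d\psi\le0 .$$
Using $\varphi'=-\xi_i\varphi/s^2$ and summing over $i$,
$$\mathbb E\langle\theta_t,\theta_t-\theta_{t+1}\rangle\le s^{-2}\,\mathbb E\big[d_t\langle\xi,\theta_t\rangle\big]\le Ds^{-2}\,\mathbb E\big[d_t\|\xi\|\big].$$
Now sum the identity
$$\|\theta_{t+1}-\theta_t\|^2=\|\theta_{t+1}\|^2-\|\theta_t\|^2+2\langle\theta_t,\theta_t-\theta_{t+1}\rangle .$$
The left side of (8) is at most $D^2+2Ds^{-2}\,\mathbb E[\|\xi\|(2D\|\xi\|+T)]$, which proves (8). ∎

Let $N(r)$ be the size of a smallest set of states such that every $x\in\mathcal K$ has a representative $x'$ in it with $\sup_\theta\|\pi_\theta(x)-\pi_\theta(x')\|\le r$. For Lipschitz networks on a bounded state set, $\ln N(r)$ is at most linear in the state dimension, up to a logarithm.

**Theorem 3 (Averaged constrained training).** Under Assumption 2, set
$$\zeta=\frac{\min\{\varepsilon\gamma^2,\alpha^2\}}{16G^2},\qquad s=\frac{4D\sqrt p}{\zeta},\qquad r=\min\Big\{\frac\gamma2,\frac\alpha4\Big\},\qquad \delta=\frac{\min\{\varepsilon,\alpha\}}4 .$$
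In episode $t$, run the average $\sigma_t$ of $n\ge16r^{-2}\ln(N(r/4)/\delta)$ networks, each solving (7) with a fresh perturbation. If
$$T\ge\frac{256\,p\,D^2G^2}{\alpha\min\{\varepsilon\gamma^2,\alpha^2\}},$$
then a uniformly chosen $\sigma_t$ satisfies $\mathbb ER\le\varepsilon$ and $\mathbb E\Delta(\sigma_t,\pi_{\theta^\star})\le\alpha$.

*Proof.* Write $\bar\pi_t(x)=\mathbb E_\xi\,\pi_{\theta_t(\xi)}(x)$ and $Q_t=\mathbb E_\xi\|\theta_{t+1}-\theta_t\|^2$. The bound on $T$ reads $T\ge16pD^2/(\alpha\zeta)$. By (8), $\sum Q_t\le\zeta T$ on every sample path. Also $Ds\sqrt p\le\alpha T/4$.

Condition on the earlier episodes. At a fixed state, $\mathbb E\|\sigma_t(x)-\bar\pi_t(x)\|\le n^{-1/2}\le r/4$. By McDiarmid's inequality, this distance exceeds $r/2$ with probability at most $e^{-nr^2/8}$. A union bound over the representatives shows that, except with probability $\delta$,
$$\sup_{x\in\mathcal K}\|\sigma_t(x)-\bar\pi_t(x)\|\le r. \tag{10}$$

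Suppose (10) holds and the first unsafe action of episode $t$ occurs at $x$. All parameters in $\Theta_{t+1}$ are $\gamma$-safe at $x$, so by convexity $\bar\pi_{t+1}(x)$ is too. Hence $\|\bar\pi_{t+1}(x)-\bar\pi_t(x)\|\ge\gamma-r\ge\gamma/2$, which forces $Q_t\ge\gamma^2/(4G^2)$. Therefore
$$\mathbb ER\le\frac{4G^2\zeta}{\gamma^2}+\delta\le\varepsilon .$$

When (10) holds, convexity and Lipschitz continuity of the loss give
$$J_t(\sigma_t)\le r+\mathbb E_\xi J_t(\pi_{\theta_t})\le r+G\sqrt{Q_t}+\mathbb E_\xi J_t(\pi_{\theta_{t+1}}).$$
Average over $t$ and apply (9) and the Cauchy–Schwarz inequality:
$$\mathbb E\Delta\le r+G\sqrt\zeta+\frac\alpha4+\delta\le\alpha. \qquad ∎$$

**Remark 1 (Scope).** The controller in Theorem 3 is one deterministic feedforward network, $n$ times wider than a candidate. Neither $n$ nor $T$ depends explicitly on the horizon or the dynamics, and both are $O(p)$ in Example 1 for fixed tolerances. The proof acts through the collected states and is unaffected by sparse corrections. It does require global solutions of (7). That problem is convex when $\Theta$ is convex and the policy is affine in $\theta$. We do not claim that interleaved gradient steps solve it for deep networks, or that the dependence on $\alpha$ and $\gamma$ in Theorem 3 is optimal.

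## VI. Conclusion

A convex safety filter can be removed after a number of episodes that is bounded independently of the horizon and the dynamics, whenever the policy class contains a safe member. Compared with a fixed state distribution, feedback multiplies the worst-case cost of safety by $\min\{m/\alpha,H,1/\gamma\}$, up to constants. Reaching this rate requires combining candidates, since a single network can be safe on every training state and fail in every episode. Our lower bounds use irregular systems, and our performance measure is the on-policy loss. Better rates for smooth systems, and optimal rates from local gradient training, remain open.
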